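# A necessary and sufficient control condition for the prox-Tikhonov method in uniformly convex Banach spaces with a weakly continuous duality mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prox-Tikhonov method $x_{n+1}=J_{r_n}((1-\alpha_n)x_n+\alpha_nfx_n)$, where $f$ is a contraction and $J_r$ is the resolvent of an accretive operator which has a zero and satisfies a range condition. We determine all sequences $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$ for which the method always converges strongly, in every uniformly convex Banach space with a weakly continuous duality mapping, to the zero selected by $f$. The criterion is $\sum\alpha_n=\infty$ together with the decay of certain exponential sums. In reflexive spaces with such a duality mapping, without uniform convexity, we prove that $\sum\alpha_n=\infty$ and $\alpha_n/r_n^2\to0$ suffice.

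*2020 Mathematics Subject Classification.* 47H06, 47H20, 47J25.

*Key words and phrases.* Accretive operator, prox-Tikhonov method, strong convergence, weakly continuous duality mapping, almost periodic orbit.

## 1. Introduction

Let $E$ be a real Banach space and let $C\subset E$ be closed and convex. An operator $A\subset E\times E$ is *accretive* if $\|x-x'\|\le\|x-x'+r(y-y')\|$ for all $(x,y),(x',y')\in A$ and $r>0$. We always assume that
$$A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$
Each resolvent $J_r=(I+rA)^{-1}$ then maps $C$ nonexpansively into $D(A)$. We consider the problem
$$\text{(P)}\qquad\text{find } z\in C \text{ with } 0\in Az .$$

The proximal point algorithm $x_{n+1}=J_{r_n}x_n$ (see [20]) need not converge strongly, even in Hilbert space [10]. Lehdili and Moudafi [18] and Xu [25] therefore combined it with Tikhonov regularization. Sahu and Yao [21] studied the Banach space version
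$$x_1\in C,\qquad x_{n+1}=J_{r_n}\big((1-\alpha_n)x_n+\alpha_nfx_n\big),\tag{1.2}$$
where $f:C\to C$ is a contraction.

Jung treated (1.2) in spaces with a weakly continuous duality mapping, first uniformly convex ones [12] and then reflexive ones [13]. Theorem 3.4 of [13] gives strong convergence when $x_{n+1}-x_n\rightharpoonup0$ and
$$\text{(C1) } \alpha_n\to0,\qquad\text{(C2) } \sum\alpha_n=\infty,\qquad\text{(C3) } r_n\to r>0.$$
For constant $f$, conditions (C1), (C2) and $\inf r_n>0$ are known to suffice in several settings. This is due to Wang [24] in Hilbert spaces and to Aoyama and Toyoda [1] in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see [23] for CAT(0) spaces. Small steps behave differently. For the continuous analogue of (1.2) in Hilbert space, Cominetti, Peypouquet and Sorin [6] proved convergence under a bounded variation condition, and used a plane rotation to show that convergence can fail without it.

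In this paper we find an exact condition. Put $t_n=r_1+\dots+r_n$ and $t_0=0$. A sequence $\{I_k\}$ of finite intervals of $\mathbb N$ is called *admissible* if
$$\min I_k\to\infty\quad\text{and}\quad\sup_k\sum_{n\in I_k}(\alpha_n+r_n^2)<\infty .$$
Our *nonresonance condition* is
$$\text{(NR)}\qquad\lim_{k\to\infty}\sum_{n\in I_k}\alpha_ne^{i\xi t_n}=0\quad\text{for every admissible }\{I_k\}\text{ and every real }\xi\ne0 .$$

We prove that (C2) and (NR) are necessary and sufficient for (1.2) to converge strongly to the zero selected by $f$, for all data, in all uniformly convex spaces with a weakly continuous duality mapping (Theorem 3.7). Nothing else is assumed about $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$. In particular, the steps may tend to zero and the regularization may act only at sparse times. If $\alpha_n/r_n^2\to0$, then (NR) is automatic and reflexivity can replace uniform convexity (Theorem 3.6). This case already contains [13, Theorem 3.4].

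The proof does not establish asymptotic regularity. It shows instead that the weak cluster points of $\{x_n\}$ which carry the weights $\alpha_n$ have almost periodic orbits under the semigroup generated by $-A$. For this we linearize the semigroup along such a point and apply a structure theorem for linear semigroups (Theorem 3.1).

## 2. Preliminaries and lemmas

A *gauge* is a continuous strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Its duality mapping is
$$\mathcal J_\varphi x=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|\|x^*\|,\ \|x^*\|=\varphi(\|x\|)\}.$$
The space $E$ has a *weakly continuous duality mapping* if some $\mathcal J_\varphi$ is single-valued and sequentially weak-to-weak\* continuous. Closed subspaces inherit this property. The first lemma is known in substance; compare property $(m_p)$ in [14].

**Lemma 2.1.** *Let $E$ be reflexive with a weakly continuous duality mapping. There is $p\in(1,\infty)$ such that, if $\mathcal J$ is the duality mapping with gauge $t^{p-1}$, the following hold on bounded sets for each $u\in E$:*

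(i) *$x\mapsto\langle u,\mathcal Jx\rangle$ is weakly continuous and uniformly norm continuous;*

(ii) *$x\mapsto\|x+u\|^p-\|x\|^p$ is weakly continuous.*

*Proof.* By the Eberlein–Šmulian theorem, weak continuity on bounded sets can be tested on sequences. Two bounded sequences whose difference tends to $0$ have a common weak limit along a subsequence. Hence (i) holds for $\mathcal J_\varphi$. With $\Phi(t)=\int_0^t\varphi$, the function
$$\Phi(\|x+u\|)-\Phi(\|x\|)=\int_0^1\langle u,\mathcal J_\varphi(x+tu)\rangle\,dt$$
is then weakly continuous on bounded sets.

It remains to see that $\varphi$ may be taken to be a power. In finite dimensions any gauge will do. Otherwise take a unit vector $x$ and unit vectors $e_n\rightharpoonup0$. Then $\lim\|sx+te_n\|=\Phi^{-1}(\Phi(s)+\Phi(t))$ for $s,t\ge0$. The left side is homogeneous, so $a\mapsto\Phi(\lambda\Phi^{-1}(a))$ is additive, hence linear, for each $\lambda>0$. Thus $\Phi(\lambda t)\Phi(1)=\Phi(\lambda)\Phi(t)$, and $\Phi(t)=\Phi(1)t^p$ with $p>1$. □

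We use this $p$ and $\mathcal J$ throughout. Convexity gives
$$p\langle y,\mathcal Jx\rangle\le\|x+y\|^p-\|x\|^p\le p\langle y,\mathcal J(x+y)\rangle.\tag{2.1}$$
If a bounded family $x_\iota$ converges weakly to $w$ along an ultrafilter, then (ii) gives
$$\lim\|x_\iota-z\|^p=\lim\|x_\iota-w\|^p+\|w-z\|^p\qquad(z\in E).\tag{2.2}$$
In particular, the convergence is strong if $\lim\|x_\iota\|\le\|w\|$.

**Lemma 2.2** ([13, Theorem 3.1])**.** *Let $E$ be as in Lemma 2.1, let (1.1) hold, and let $f:C\to C$ be a contraction. There is a unique $q\in A^{-1}0$ with*
$$\langle q-fq,\mathcal J(q-z)\rangle\le0\quad\text{for all }z\in A^{-1}0.\tag{2.3}$$
*If $f$ is a constant $v$, then $J_\lambda v\to q$ as $\lambda\to\infty$.*

By [8], $S(t)z=\lim_nJ_{t/n}^nz$ defines a strongly continuous nonexpansive semigroup on $\overline{D(A)}$. If $(z,b)\in A$, then $\|J_\lambda z-z\|\le\lambda\|b\|$. Hence $J_\lambda\to I$ as $\lambda\to0$, uniformly on compact subsets of $\overline{D(A)}$. For $(z,b)\in A$ and any positive steps, Kobayashi's inequality [15] gives
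$$\|J_{r_n}\cdots J_{r_1}z-S(r_1+\dots+r_n)z\|\le\|b\|\,(r_1^2+\dots+r_n^2)^{1/2}.\tag{2.4}$$

The next estimate goes back to Brézis and Lions [3] in Hilbert space. Our proof follows the method of recursive bounds used for Mann iterations in [7].

**Lemma 2.3.** *Let $z_0\in C$, $z_n=J_{r_n}z_{n-1}$ and $\|z_n-z_0\|\le d$ for $1\le n\le N$. Then*
$$\|z_{N-1}-z_N\|/r_N\le d\,(r_1^2+\dots+r_N^2)^{-1/2}.$$

*Proof.* Put $d_{m,n}=\|z_m-z_n\|$. Accretivity with parameter $r_mr_n/(r_m+r_n)$ gives
$$(r_m+r_n)d_{m,n}\le r_nd_{m-1,n}+r_md_{m,n-1}\qquad(1\le m<n).$$
Define
$$\phi_n(\xi)=\prod_{j\le n}(1-ir_j\xi)^{-1},\qquad u_{m,n}=\frac2\pi\int_0^\infty\operatorname{Im}(\phi_n\overline{\phi_m})\frac{d\xi}\xi .$$
Since $\phi_{n-1}=(1-ir_n\xi)\phi_n$, the $u_{m,n}$ satisfy the same recursion with equality. Clearly $u_{n,n}=0$. For $n\ge1$, $\phi_n$ is holomorphic in the upper half-plane and vanishes at infinity, so contour integration gives $u_{0,n}=\phi_n(0)=1$. By induction, $d_{m,n}\le d\,u_{m,n}$. Finally,
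$$u_{N-1,N}=\frac{2r_N}\pi\int_0^\infty|\phi_N|^2d\xi\le\frac{2r_N}\pi\int_0^\infty\frac{d\xi}{1+\xi^2\sum r_j^2}=\frac{r_N}{(\sum r_j^2)^{1/2}}.\qquad\square$$

**Lemma 2.4** ([5, Theorem 2.1])**.** *Let $K$ be a bounded closed convex subset of a uniformly convex space $E$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $T:K\to E$ is nonexpansive and $z_1,\dots,z_m\in K$ satisfy $\|z_i-z_j\|-\|Tz_i-Tz_j\|\le\delta$ for all $i,j$, then every convex combination satisfies $\|T(\sum c_iz_i)-\sum c_iTz_i\|\le\varepsilon$.*

The next lemma is a standard consequence of superreflexivity.

**Lemma 2.5.** *Let $X$ be uniformly convex, $\varepsilon>0$ and $N\in\mathbb N$. There is $m$ such that any $m$ vectors of the unit ball have $N$ convex combinations, taken over successive disjoint intervals of indices, with mutual distances less than $\varepsilon$.*

*Proof.* Otherwise, counterexamples for $m=1,2,\dots$ define a bounded sequence in an ultrapower of $X$, which is reflexive. By Mazur's theorem, some successive convex combinations of this sequence converge in norm. Take $N$ of them with mutual distances less than $\varepsilon/2$. The same coefficients then work in one of the counterexamples, a contradiction. □

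Almost periodicity is meant in Bohr's sense. A function on $[0,\infty)$ is called almost periodic if it is the restriction of an almost periodic function on $\mathbb R$; the extension is unique.

**Lemma 2.6** (Jacobs–de Leeuw–Glicksberg; see [9])**.** *Let $\{L_t\}$ be a $C_0$-semigroup of linear contractions on a reflexive space $Y$. Each $x\in Y$ is a sum $u+u_0$, where $\|u\|\le\|x\|$, the function $t\mapsto L_tu$ is almost periodic, and $\frac1T\int_0^T|\langle L_tu_0,\phi\rangle|\,dt\to0$ for all $\phi\in Y^*$.*

Let $\mathcal E$ be the uniform closure on $[0,\infty)$ of the transforms $\hat\sigma(t)=\int e^{i\xi t}d\sigma(\xi)$ of finite complex measures on $\mathbb R$. It is an algebra. It contains the almost periodic functions and the continuous functions vanishing at infinity.

## 3. Main results

We begin with a linear theorem. The idea that $L^p$-projections are rigid outside a Hilbert summand comes from the theory in [2].

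**Theorem 3.1.** *Let $Y$ be a strictly convex reflexive space with a weakly continuous duality mapping, and let $\{L_t\}$ be a $C_0$-semigroup of linear contractions on $Y$. Then $t\mapsto\langle L_tx,\phi\rangle$ belongs to $\mathcal E$ for all $x\in Y$ and $\phi\in Y^*$.*

*Proof.* Put
$$\kappa(x,y)=\|x+y\|^p-\|x\|^p-\|y\|^p,\qquad\Delta(x,y)=\mathcal J(x+y)-\mathcal Jx-\mathcal Jy .$$
By Lemma 2.1, $\kappa$ is separately weakly continuous on bounded sets.

**Step 1.** We split off a Hilbert summand. Let $Y_0$ be the closed subspace of vectors annihilated by every $\Delta(x,y)$. If $0\ne h\in Y_0$, then $\langle h,\Delta(h,h)\rangle=0$ forces $p=2$. The map $x\mapsto\langle h,\mathcal Jx\rangle$ is additive and continuous, hence linear, and integration gives
$$\|x+h\|^2=\|x\|^2+2\langle h,\mathcal Jx\rangle+\|h\|^2 .$$
So $Y_0$ is a Hilbert space. By the Riesz theorem, $Y$ is the $\ell^2$-sum of $Y_0$ and
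$$Y_1=\{x:\langle h,\mathcal Jx\rangle=0\text{ for all }h\in Y_0\}.$$
Surjective linear isometries preserve both summands. Since $\mathcal J$ acts on the summands separately, $(Y_1)_0=\{0\}$.

**Step 2.** Call a linear contraction $T$ *symmetric* if $\kappa(x,Ty)=\kappa(Tx,y)$ for all $x,y$. We show that $T^3=T$ for such $T$ when $Y_0=\{0\}$.

Differentiating the defining identity in $y$ at $y=0$ gives $T^*\mathcal J=\mathcal JT$. Differentiating it in $x$ then gives
$$\mathcal J(x+Ty)-\mathcal Jx=\mathcal J(T^2x+Ty)-\mathcal JT^2x,$$
that is, $\Delta(x,Ty)=\Delta(T^2x,Ty)$. Using this in each variable, we get
$$T^*\Delta(x,y)=\Delta(Tx,Ty)=\Delta(T^3x,T^3y)=T^{*3}\Delta(x,y).$$
Thus $(T-T^3)Y\subset Y_0$, as required.

Weak operator limits of symmetric operators are symmetric, and so are products of commuting ones. A projection $Q$ is symmetric exactly when it is an *$L^p$-projection*, meaning that $\|x\|^p=\|Qx\|^p+\|x-Qx\|^p$ for all $x$. In that case $\|Qx\|^p=\langle Qx,\mathcal Jx\rangle$.

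**Step 3.** We prove the theorem for a group $\{L_t\}_{t\in\mathbb R}$ of isometries. On $Y_0$ it follows from the spectral theorem, so we may assume $Y_0=\{0\}$.

The weak operator closure $\mathcal S$ of the group is a compact commutative semigroup. For $V=\lim L_{t_\iota}\in\mathcal S$, let $V'=\lim L_{-t_\iota}$ along a subnet. Then $\kappa(x,Vy)=\kappa(V'x,y)$. Hence $VV'$ is symmetric, and $Q_V=(VV')^2$ is an $L^p$-projection by Step 2. The $Q_V$ generate a Boolean algebra $\mathcal B$ of $L^p$-projections commuting with the group.

Let $Q$ be the weak limit of a net $Q_\iota$ in $\mathcal B$. Then $Q^3=Q$. Also $\langle Qx,\mathcal Jx\rangle\ge0$, so $-1$ is not an eigenvalue and $Q^2=Q$. Therefore
$$\|Q_\iota x\|^p=\langle Q_\iota x,\mathcal Jx\rangle\to\|Qx\|^p,$$
and $Q_\iota\to Q$ strongly. It follows that the strong closure of $\{I-2Q:Q\in\mathcal B\}$ is a compact abelian group of involutions. By the Peter–Weyl theorem, its joint eigenspaces span a dense subspace of $Y$. They are invariant under $\mathcal S$, so it suffices to treat one nonzero joint eigenspace $Z$.

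On $Z$, each $Q_V$ is $0$ or $I$. In the first case $VV'=(VV')^3=0$, and $V=0$ because $(2^p-2)\|Vx\|^p=\kappa(V'Vx,x)=0$. In the second case $V$ is an isometry with inverse in $\mathcal S|_Z$. Weak and strong operator convergence agree on isometries, by (2.2). So $\Gamma=\mathcal S|_Z\setminus\{0\}$ is a locally compact topological group with a dense one-parameter subgroup.

By Weil's lemma [11, Theorem 9.1], either $\Gamma$ is compact or $t\mapsto L_t|_Z$ is a topological isomorphism of $\mathbb R$ onto $\Gamma$. Accordingly, the functions $\langle L_tx,\phi\rangle$ with $x\in Z$ are almost periodic or vanish at infinity. In both cases they belong to $\mathcal E$.

**Step 4.** We treat the general case. Let $\Omega$ be the set of weak cluster points of $L_tx$ as $t\to\infty$. Write $z\in\Omega$ as a weak limit of $L_{t_\iota}x$ along an ultrafilter, with $t_\iota\to\infty$. For $s\in\mathbb R$, let $z(s)$ be the weak limit of $L_{t_\iota+s}x$. Then $L_tz(s)=z(s+t)$.

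A linear combination $y$ of the $z(s)$ is the weak limit of $y_\iota=L_{t_\iota-s_0}x'$ for some $s_0$ and $x'$. Since $\|L_sx'\|$ converges as $s\to\infty$, (2.2) gives
$$\|L_ty\|^p+\lim\|L_t(y_\iota-y)\|^p=\|y\|^p+\lim\|y_\iota-y\|^p .$$
Hence $\|L_ty\|=\|y\|$. So $\{L_t\}$ extends to a group of isometries on the closed span of the $z(s)$.

The functional $L_t^*\mathcal Jz$ has norm at most $\|z\|^{p-1}$ and takes the value $\|z\|^p$ at $z(-t)$. By smoothness it equals $\mathcal Jz(-t)$. Thus
$$\langle L_tx,\mathcal Jz\rangle=\langle x,\mathcal Jz(-t)\rangle .$$
The right side is a weakly continuous function of $z(-t)$. By Step 3 and the Stone–Weierstrass theorem, it belongs to $\mathcal E$.

By strict convexity, the functionals $\mathcal Jz$, $z\in\Omega$, separate the points of $\Omega$. So some polynomial in them differs from $\phi$ by less than $\varepsilon$ on $\Omega$, and hence at $L_tx$ for all large $t$. Since $\mathcal E$ contains the continuous functions with compact support, the theorem follows. □

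We now turn to (1.2), with $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$. Let $E,C,A,f,q$ be as in Lemma 2.2, and let $\ell<1$ be a contraction constant of $f$. After a translation we may assume $q=0$. Put
$$v=f0,\qquad g(x)=\langle v,\mathcal Jx\rangle .$$
By induction, $\|x_n\|\le\max\{\|x_1\|,\|v\|/(1-\ell)\}$.

Let $K\subset C$ be the smallest closed convex set which contains $0$, $v$ and all $x_n$, $fx_n$, and is invariant under every $J_r$. It is bounded because $J_r0=0$, and separable because $J_rx$ is continuous in $r$. Fix $d>\operatorname{diam}K$. Let $\omega_u$ be the modulus of continuity of $\langle u,\mathcal J\,\cdot\rangle$ on the ball of radius $2d$ about $0$. Put
$$K_0=K\cap\overline{D(A)},\qquad K^\beta=\{z\in K:\|b\|\le\beta\text{ for some }b\in Az\}.$$
Then $J_rK^\beta\subset K^\beta$ and $J_\lambda K\subset K^{d/\lambda}$. If $E$ is uniformly convex, Lemma 2.4 with $T=J_\lambda$ and $\lambda\to0$ shows that $K_0$ is convex.

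An *orbit* is a $K_0$-valued function, on a right half-line or on $\mathbb R$, with $x(t)=S(t-s)x(s)$ for $s\le t$. Let $P$ be the set of $u\in K_0$ for which $t\mapsto S(t)u$ is almost periodic. By nonexpansiveness, $u\in P$ exactly when $\{t\ge0:\|S(t)u-u\|<\varepsilon\}$ is relatively dense in $[0,\infty)$ for every $\varepsilon>0$. Hence $P$ is closed. A nonincreasing almost periodic function is constant, so $S$ extends to a group $\{S(t)\}_{t\in\mathbb R}$ of isometries of $P$ with relatively compact orbits.

The next lemma is a form of the Banach limit argument of [22] and [13, Theorem 3.3].

**Lemma 3.2.** (i) *For each $\varepsilon>0$ there is $\lambda>0$ such that $g\le\varepsilon+\lambda d^{p-1}\beta$ on $K^\beta$ for all $\beta$.*

(ii) *For $u\in P$, the mean value of $t\mapsto g(S(t)u)$ is nonpositive.*

*Proof.* Let $z=J_\lambda v$, so that $(v-z)/\lambda\in Az$. By Lemma 2.2, $z\to0$ as $\lambda\to\infty$. For large $\lambda$, Lemma 2.1(i) and accretivity give
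$$g(x)\le\varepsilon+\langle v-z,\mathcal J(x-z)\rangle\le\varepsilon+\lambda\langle b,\mathcal J(x-z)\rangle\qquad(x\in K,\ b\in Ax).$$
This proves (i). Now take $x=J_h^ju$ and $b=(J_h^{j-1}u-J_h^ju)/h$. Use (2.1), sum over $j\le T/h$ and let $h\to0$. We obtain $\int_0^Tg(S(t)u)\,dt\le\varepsilon T+\lambda d^p/p$, which gives (ii). □

**Lemma 3.3.** *Assume (NR), and let $\{I_k\}$ be admissible.*

(i) *If $F$ is almost periodic with mean value $\bar F$, then $\sum_{n\in I_k}\alpha_n(F(t_n)-\bar F)\to0$.*

(ii) *If $F\in\mathcal E$ and $\frac1T\int_0^T|F|\to0$, then*
$$\sup_{s\in\mathbb R}\ \sum_{n\in I_k,\ t_n\ge s}\alpha_n|F(t_n-s)|^2\to0 .$$

(iii) *For each $\tau>0$, $\sup_s\sum\{\alpha_n:n\in I_k,\ s\le t_n\le s+\tau\}\to0$.*

*Proof.* Part (i) follows by trigonometric approximation. For (ii), choose $\sigma$ with $|F-\hat\sigma|\le\varepsilon$ on $[0,\infty)$. Wiener's lemma gives $\sum_\xi|\sigma(\{\xi\})|^2\le\varepsilon^2$. For every $s$,
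$$\sum_{n\in I_k}\alpha_n|\hat\sigma(t_n-s)|^2\le\iint\Big|\sum_{n\in I_k}\alpha_ne^{i(\xi-\xi')t_n}\Big|\,d|\sigma|(\xi)\,d|\sigma|(\xi').$$
The integral off the diagonal tends to $0$ by dominated convergence. The diagonal contributes at most $\varepsilon^2\sum_{I_k}\alpha_n$. This proves (ii), and (iii) follows by taking $F(t)=e^{-t}$. □

Fix an admissible $\{I_k\}$ and let $\Lambda=\{(k,n):n\in I_k\}$. For $G\subset\Lambda$, write $G_k=\{n:(k,n)\in G\}$. We call $G$ *negligible* if $\sum_{G_k}\alpha_n\to0$, and a *band* if each $G_k$ is an interval, possibly empty. An ultrafilter on $\Lambda$ is *heavy* if it has no negligible member. Negligible sets form an ideal. So any family of sets whose finite intersections are not negligible is contained in a heavy ultrafilter.

**Theorem 3.4.** *In the above setting, let $E$ be uniformly convex and assume (NR). Let $\mathcal U$ be heavy, and let $y_k:[a_k,\infty)\to K_0$ be orbits with $\{(k,n):t_n\ge a_k\}\in\mathcal U$. Then the weak limit of $y_k(t_n)$ along $\mathcal U$ belongs to $P$.*

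*Proof.* Limits over $(k,n)$ are taken along $\mathcal U$. By Lemma 3.3(iii), $t_n-a_k\to\infty$. So the weak limit $w(t)\in K_0$ of $y_k(t_n+t)$ is defined for every $t\in\mathbb R$.

If $\psi_k$ are uniformly bounded nonincreasing functions on such half-lines, then
$$\lim\psi_k(t_n+t)\ \text{ does not depend on } t.\tag{3.1}$$
Indeed, for fixed $t<t'$ and a fixed level $c$, the times $t_n$ with $\psi_k(t_n+t)>c>\psi_k(t_n+t')$ lie in an interval of length $t'-t$. The corresponding pairs $(k,n)$ form a negligible set.

**Step 1.** We study linear combinations of translates. For a finitely supported real measure $c=\sum c_i\delta_{\tau_i}$, put
$$y_k^c(t)=\sum c_iy_k(t+\tau_i),\qquad w^c(t)=\sum c_iw(t+\tau_i),\qquad \|c\|_*=\lim\|y_k^c(t_n)\| .$$
Let $\Sigma$ be the set of those $c$ with $c_i\ge0$ and $\sum c_i\le1$.

Take $c\in\Sigma$ and $\varepsilon>0$, and let $\delta$ be given by Lemma 2.4 for $K_0$. Consider the finitely many nonincreasing functions
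$$\|y_k(t+\tau_i)\|,\qquad\|y_k(t+\tau_i)-y_k(t+\tau_j)\|.$$
Let $T_k$ be the closed interval on which each is within $\delta/2$ of its limit in (3.1). For every $t$ we have $\{t_n+t\in T_k\}\in\mathcal U$. Apply Lemma 2.4 to $S(t-s)$ and the points $0$, $y_k(s+\tau_i)$. This gives
$$\|y_k^c(t)-S(t-s)y_k^c(s)\|\le\varepsilon\qquad(s\le t\text{ in }T_k).\tag{3.2}$$
Thus $y_k^c$ is within $\varepsilon$ of an orbit on $T_k$.

Every $c$ is a multiple of a difference of two elements of $\Sigma$. So (3.1), applied to distances between orbits, shows that $\|\cdot\|_*$ is translation invariant. Consequently,
$$\sup_t\|w^c(t)\|\le\|c\|_*.\tag{3.3}$$
Modulo its kernel, $\|\cdot\|_*$ is the norm of a subspace of an ultrapower of $E$. It is therefore uniformly convex.

Put $H(x,z)=\|x-z\|^p-\|z\|^p$, which is weakly continuous in $z\in K$. For an orbit $x$, $c\in\Sigma$ and $s\le t$, (3.2) gives
$$\lim\|x(t)-y_k^c(t_n+t)\|\le\lim\|x(s)-y_k^c(t_n+s)\|.$$
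Taking $p$th powers and subtracting $\|c\|_*^p$, we find that
$$t\mapsto H(x(t),w^c(t))\ \text{ is nonincreasing for every orbit } x \text{ and every } c\in\Sigma.\tag{3.4}$$

**Step 2.** We show that $b=w^c$ is an orbit for each $c\in\Sigma$. Taking $x(t)=S(t)b(0)$ in (3.4), we get
$$\|S(\tau)b(0)-b(\tau)\|^p\le\gamma:=\|b(\tau)\|^p-\|b(0)\|^p\qquad(\tau>0).$$
Since $\Sigma$ is translation invariant, it suffices to exclude $\gamma>0$.

Suppose $\gamma>0$. By (3.2) and Lemma 2.1(i), there are $\theta\in(0,1)$, $G\in\mathcal U$ and orbits $\tilde y_k$ such that
$$\big|\langle b(s),\mathcal J(\tilde y_k(t_n+s)-z)+\mathcal Jz\rangle-\|b(s)\|^p\big|\le\gamma/4\tag{3.5}$$
whenever $(k,n)\in G$, $s\in\{0,\tau\}$ and $\|z\|\le\theta d$. Note that the derivative of $H(x,\cdot)$ at $z$ is $-p(\mathcal J(x-z)+\mathcal Jz)$.

By Lemma 3.3(iii), for every $m$ some set $\{t_n:n\in G_k\}$ contains times $s_1<\dots<s_m$ with gaps greater than $\tau$. Fix such a $k$ and write $x=\tilde y_k$. For convex coefficients $\lambda_j,\dots,\lambda_{j'}$, put
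$$a(t)=\theta\sum_{i=j}^{j'}\lambda_ib(t-s_i),\qquad s^-=s_j,\qquad s^+=s_{j'}+\tau .$$
Property (3.4) applies to every partial sum of $a$.

First start with the zero function at time $s^-$, and add the $i$th term at time $s_i+\tau$. Using (3.5) at these times and (3.4) between them, we obtain
$$H(x(s^+),a(s^+))\le\|x(s^-)\|^p-p\theta\big(\|b(\tau)\|^p-\gamma/4\big).$$
Next start with $a$ at time $s^-$, and remove the $i$th term at time $s_i$. In the same way,
$$\|x(s^+)\|^p\le H(x(s^-),a(s^-))+p\theta\big(\|b(0)\|^p+\gamma/4\big).$$
Adding the two inequalities, we see that the nonincreasing function
$$F_a(t)=H(x(t),a(t))+\|x(t)\|^p\in[-d^p,2d^p]$$
falls by at least $p\theta\gamma/2$ on $[s^-,s^+]$.

Fix $N>12d^p/(p\theta\gamma)$. Apply Lemma 2.5 to the translates of $c$ by $-s_i$, and use (3.3). If $m$ is large enough, we get functions $a^1,\dots,a^N$ of the above form, with disjoint intervals $[s^-,s^+]$, so close to each other that $|F_{a^j}-F_{a^1}|\le p\theta\gamma/8$ everywhere. Then $F_{a^1}$ falls by at least $Np\theta\gamma/4>3d^p$, which is impossible.

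**Step 3.** We linearize. By Step 2, every $w^c$ is a multiple of the difference of two orbits. Hence $L_tw^c(0)=w^c(t)$ defines a $C_0$-semigroup of linear contractions on the closed span $Y$ of $w(\mathbb R)$. Write $w(0)=u+u_0$ as in Lemma 2.6.

Let $G\in\mathcal U$ and $m\in\mathbb N$. We claim that some set $\{t_n:n\in G_k\}$ contains times $s_1<\dots<s_m<t$ with
$$\Big\|\sum_{i=1}^mL_{t-s_i}u_0\Big\|^p\le m(\|u_0\|^p+1).\tag{3.6}$$
The argument is modelled on the proofs of the Blum–Hanson property in [19, 17].

By Lemma 2.1(ii), there are finitely many $\phi_j\in Y^*$ and $\delta>0$ such that
$$\|z+u_0\|^p\le\|z\|^p+\|u_0\|^p+1$$
for all $z\in Y$ with $\|z\|\le m\|u_0\|$ and $\max_j|\langle z,\phi_j\rangle|\le m\delta$. Let
$$B=\{\tau\ge0:\max_j|\langle L_\tau u_0,\phi_j\rangle|>\delta\}.$$
Theorem 3.1 and Lemma 3.3(ii) give
$$\sup_s\sum\{\alpha_n:n\in I_k,\ t_n-s\in B\}\to0 .$$

The set $G$ is not negligible, and $\max_{I_k}\alpha_n\to0$ by Lemma 3.3(iii). So for infinitely many $k$, the set $G_k$ splits into $m+1$ successive parts whose weights have a positive lower bound independent of $k$. For a large such $k$, we can choose one time from each part in turn so that $s_j-s_i\notin B$ for $i<j$.

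The vectors $z_j=\sum_{i\le j}L_{s_j-s_i}u_0$ satisfy $z_j=u_0+L_{s_j-s_{j-1}}z_{j-1}$. Hence $\|z_j\|^p\le\|z_{j-1}\|^p+\|u_0\|^p+1$, and (3.6) follows.

**Step 4.** We show that $w(0)=u$. For $\theta\in(0,1)$, the function $\theta w$ is an orbit. So $\|y_k(t)-\theta w(t-s)\|\le\|y_k(s)-\theta w(0)\|$ for $s<t$, and (2.1) gives
$$\langle w(t-s),\mathcal Jy_k(t)\rangle\ge\langle w(0),\mathcal Jy_k(s)\rangle-\omega_{w(0)}(\theta d)-\frac{\|y_k(s)\|^p-\|y_k(t)\|^p}{p\theta}.$$
Let $u(\cdot)$ be the almost periodic extension of $L_tu$. Then $u(-t_n)$ converges in norm along $\mathcal U$, and $\|L_{t-s}u-u\|\le\|u(-s)-u(-t)\|$ for $0\le s<t$.

Given $\varepsilon>0$, we can therefore choose first $\theta$ and then $G\in\mathcal U$ so that any two times $s<t$ in $\{t_n:n\in G_k\}$ satisfy
$$\langle w(t-s),\mathcal Jy_k(t)\rangle\ge\|w(0)\|^p-\varepsilon,\qquad\|L_{t-s}u-u\|\le\varepsilon,\qquad\langle u,\mathcal Jy_k(t)\rangle\le\langle u,\mathcal Jw(0)\rangle+\varepsilon .$$
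Averaging over the times in (3.6) yields
$$\|w(0)\|^p\le\langle u,\mathcal Jw(0)\rangle+(2+d^{p-1})\varepsilon+d^{p-1}m^{1/p-1}(\|u_0\|^p+1)^{1/p}.$$
Let $m\to\infty$ and $\varepsilon\to0$. Since $\|u\|\le\|w(0)\|$, strict convexity gives $w(0)=u$. Thus $S(t)w(0)=L_tu$ is almost periodic. □

We next pass from orbits to the iterates (1.2).

**Theorem 3.5.** *In the above setting, let $E$ be uniformly convex and assume (NR). Then every admissible $\{I_k\}$ satisfies*
$$\limsup_{k\to\infty}\sum_{n\in I_k}\alpha_ng(x_{n+1})\le0.\tag{3.7}$$

*Proof.* Let $\mathcal U$ be a heavy ultrafilter. A *proximal family* is a family $z_{k,n}\in K_0$, indexed by a band $G\in\mathcal U$, with $z_{k,n}=J_{r_n}z_{k,n-1}$ whenever $n-1,n\in G_k$.

**Step 1.** For every $\varepsilon>0$, each of the following holds on some band in $\mathcal U$:

(a) $x_{n+1}$ is within $\varepsilon$ of a proximal family;

(b) a given proximal family in $K^\beta$ is within $\varepsilon$ of $y_k(t_n)$, for suitable orbits $y_k$;

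(c) for given $u\in P$, $S(t_n)u$ is within $\varepsilon$ of a proximal family lying in some $K^\beta$.

To see this, consider the pairs $(k,n)$ at which $\sum_{j\in I_k,\,j\le n}(\alpha_j+r_j^2)$ is within $h/2$ of its limit. They form a band in $\mathcal U$. Any two indices $m<n$ of one of its sections satisfy $\sum_{m<j\le n}(\alpha_j+r_j^2)\le h$.

Start each comparison at the first index of the section, after intersecting with the given band in case (b). The error in (a) is at most $dh$, by nonexpansiveness. The error in (b) is at most $\beta\sqrt h$, by (2.4). For (c), choose $\lambda$ with $\|J_\lambda z-z\|\le\varepsilon/2$ on the orbit of $u$. Start from $J_\lambda S(t_m)u\in K^{d/\lambda}$, where $m$ is the first index, and use (2.4) with $h$ small.

**Step 2.** We show that for each $w\in K_0$ there is $u\in P$ with
$$\langle w-u,\mathcal J(\zeta-u)\rangle\le0\qquad(\zeta\in P).\tag{3.8}$$
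For finitely many $u_i\in P$, $\tau\ge0$ and $\varepsilon>0$, the set $\{t\ge\tau:\max_i\|S(t)u_i-u_i\|<\varepsilon\}$ is relatively dense in $[0,\infty)$. These sets generate a filter $\mathcal F$. Along any ultrafilter containing $\mathcal F$, the weak limit of $S(t)$ is a nonexpansive self-mapping of $K_0$ which fixes $P$ pointwise.

If $z$ is fixed by all these mappings, then $S(t)z\rightharpoonup z$ along $\mathcal F$. The convergence is strong because $\|S(t)z\|\le\|z\|$, and so $z\in P$. By separability, countably many of the mappings, say $T_i$, have common fixed point set $P$.

By strict convexity, $T=\sum2^{-i}T_i$ has fixed point set $P$ (see [4]). Lemma 2.2, applied to $I-T$ on $K_0$ and the constant $w$, gives (3.8).

**Step 3.** We show that the weak limit $w_{\mathcal U}$ of $x_{n+1}$ lies in $P$. By (a) and the closedness of $P$, it suffices to treat the weak limit $w$ of a proximal family $y_{k,n}$. For families in some $K^\beta$, the assertion follows from (b) and Theorem 3.4. We reduce the general case to this one by penalization.

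Take $u$ as in (3.8), and fix $M>0$ and $\theta,\eta\in(0,\frac12)$. If $\hat u=\lim S(-t_n)u$, then $S(t_n)\hat u\to u$. By (c), there is a proximal family $u_{k,n}$ in some $K^\beta$ with $Mpd^{p-1}\lim\|u_{k,n}-u\|\le\eta$. Put
$$\Psi_{k,n}(z)=\|y_{k,n}-z\|^p+M\|z-u_{k,n}\|^p,\qquad\mu=\inf_{\beta>0}\ \lim_{\mathcal U}\ \inf_{K^\beta}\Psi_{k,n}\le d^p .$$

For some $\beta$, the pairs with $\inf_{K^\beta}\Psi_{k,n}<\mu+\eta$ form a member of $\mathcal U$. Also $\Psi_{k,n}(J_{r_n}z)\le\Psi_{k,n-1}(z)$. Starting at the first such index for each $k$, we obtain a proximal family $z=z_{k,n}$ in $K^\beta$ with $\Psi_{k,n}(z)<\mu+\eta$. Its weak limit $\zeta$ belongs to $P$, and
$$\lim\|z-u\|\le\rho:=\big((d^p+1)/M\big)^{1/p}.$$

Let $z'=z+\theta(w-z)$, with weak limit $\zeta'=\zeta+\theta(w-\zeta)$. By Lemma 2.4, $J_\lambda z'-z'\to0$ as $\lambda\to0$, uniformly in $(k,n)$. Since $J_\lambda z'\in K^{d/\lambda}$, it follows that $\lim\Psi_{k,n}(z')\ge\mu$. Writing $y=y_{k,n}$, we conclude that
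$$-3\eta\le\lim\big(\|y-z'\|^p-\|y-z\|^p\big)+M\lim\big(\|z'-u\|^p-\|z-u\|^p\big).$$

By (2.1) and Lemma 2.1(i), the first limit is at most
$$-p\theta\lim\langle w-z,\mathcal J(y-z')\rangle\le-p\theta\big(\langle w-u,\mathcal J(w-\zeta')\rangle-\rho d^{p-1}\big).$$
For the second, write $z'-u=(1-\theta)(z-u)+\theta(w-u)$. By (2.1) and (3.8), that limit is at most
$$p\theta\langle w-u,\mathcal J(\zeta'-u)\rangle\le p\theta\,\omega_{w-u}(\theta d).$$
Since $\|\zeta'-u\|\le\rho+\theta d$, we obtain
$$\|w-u\|^p\le\omega_{w-u}(\rho+\theta d)+\rho d^{p-1}+M\omega_{w-u}(\theta d)+\frac{3\eta}{p\theta}.$$
Let $\eta\to0$, then $\theta\to0$, then $M\to\infty$. This gives $w=u\in P$.

**Step 4.** Put $\hat w_{\mathcal U}=\lim_{\mathcal U}S(-t_n)w_{\mathcal U}\in P$. Let $\mathcal V$ be a heavy ultrafilter containing every band in $\mathcal U$. We show that
$$\lim_{\mathcal V}\big(g(x_{n+1})-g(S(t_n)\hat w_{\mathcal U})\big)=0.\tag{3.9}$$
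For $u\in P$, the family $S(t_n)u$ converges in norm along $\mathcal U$. So (2.2) gives
$$\lim_{\mathcal U}\|x_{n+1}-S(t_n)u\|^p=\lim_{\mathcal U}\|x_{n+1}-w_{\mathcal U}\|^p+\|\hat w_{\mathcal U}-u\|^p,\tag{3.10}$$
and the same formula holds for $\mathcal V$.

By (a) and (c), on suitable bands $\|x_{n+1}-S(t_n)u\|$ is arbitrarily close to the distance between two proximal families. That distance is nonincreasing in $n$, so the pairs where it is near its limit form a band in $\mathcal U$. Hence the left side of (3.10) is the same for $\mathcal U$ and $\mathcal V$.

Minimizing over $u\in P$ gives $\hat w_{\mathcal V}=\hat w_{\mathcal U}$. Thus $S(t_n)\hat w_{\mathcal U}\to w_{\mathcal V}$ along $\mathcal V$, and (3.9) follows from the weak continuity of $g$.

**Step 5.** Let $\varepsilon>0$. Each heavy $\mathcal U$ contains a band on which, outside a negligible set,
$$g(x_{n+1})\le g(S(t_n)\hat w_{\mathcal U})+\varepsilon.\tag{3.11}$$
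Otherwise the bands in $\mathcal U$ and the set where (3.11) fails would lie in one heavy ultrafilter, contrary to (3.9).

Finitely many of these bands cover $\Lambda$ up to a negligible set, since otherwise their complements would lie in one heavy ultrafilter. A difference of two bands is a union of two disjoint bands, so we may refine this cover to a finite disjoint one.

Multiply (3.11) by $\alpha_n$ and sum over each band. By Lemmas 3.3(i) and 3.2(ii), the left side of (3.7) is at most $\varepsilon\sup_k\sum_{I_k}\alpha_n$. Since $\varepsilon$ is arbitrary, the proof is complete. □

We can now prove the convergence theorem.

**Theorem 3.6.** *Let $E$ be a reflexive Banach space with a weakly continuous duality mapping, and let $C\subset E$ be closed and convex. Let $A$ be an accretive operator satisfying (1.1), and let $f:C\to C$ be a contraction. Suppose that $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$ satisfy (C2), and that one of the following holds:*

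(i) *$E$ is uniformly convex and (NR) is satisfied;*

(ii) *$\alpha_n/r_n^2\to0$.*

*Then the sequence (1.2) converges strongly to the unique solution $q\in A^{-1}0$ of (2.3).*

*Proof.* We keep the normalization $q=0$ and put $y_n=(1-\alpha_n)x_n+\alpha_nfx_n$. Inequality (3.7) holds for all admissible sequences. In case (i) this is Theorem 3.5. In case (ii) it holds because $\sum_{I_k}\alpha_n\to0$.

**Step 1.** We extend (3.7) to all intervals with $\min I_k\to\infty$ and $\sup_k\sum_{I_k}\alpha_n<\infty$.

Fix $\varepsilon>0$ and take $\lambda$ from Lemma 3.2(i). Choose $\delta,V>0$ with $\omega_v(d\delta)\le\varepsilon$ and $\lambda d^p/\sqrt V\le\varepsilon$. Split $I_k$ into a bounded number of intervals, each having weight at most $\delta$ after removal of its first index.

On such an interval, with first index $m$, put $z_{m-1}=y_m$ and $z_n=J_{r_n}z_{n-1}$. Then $\|x_{n+1}-z_n\|\le d\delta$. If $\sum_{j=m}^nr_j^2>V$, Lemma 2.3 gives $z_n\in K^{d/\sqrt V}$, and hence $g(x_{n+1})\le3\varepsilon$. The remaining indices form finitely many admissible sequences, to which (3.7) applies. Letting $\varepsilon\to0$ proves the extension.

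**Step 2.** Since $(y_n-x_{n+1})/r_n\in Ax_{n+1}$ and $0\in A0$,
$$\|x_{n+1}\|^p\le\langle y_n,\mathcal Jx_{n+1}\rangle\le(1-(1-\ell)\alpha_n)\|x_n\|\|x_{n+1}\|^{p-1}+\alpha_ng(x_{n+1}).$$
Young's inequality gives
$$\|x_{n+1}\|^p\le(1-(1-\ell)\alpha_n)\|x_n\|^p+p\alpha_ng(x_{n+1}).$$

For large $n$, let $m=m(n)$ be the largest index with $\sum_{j=m}^n\alpha_j\ge1$. This sum is at most $2$, and $m(n)\to\infty$ by (C2). Iterate the last inequality from $m$ to $n$. The products $\prod_{j<i\le n}(1-(1-\ell)\alpha_i)$ are nondecreasing in $j$ and end at $1$. Summation by parts therefore yields
$$\|x_{n+1}\|^p\le e^{-(1-\ell)}\|x_m\|^p+p\max_{m\le i\le n}\sum_{j=i}^n\alpha_jg(x_{j+1}).$$
By Step 1, $\limsup\|x_n\|^p\le e^{-(1-\ell)}\limsup\|x_n\|^p$. Hence $x_n\to0$. □

**Theorem 3.7.** *For $\{\alpha_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$, the following are equivalent:*

(a) *(C2) and (NR) hold.*

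(b) *In every uniformly convex Banach space with a weakly continuous duality mapping, for all $C,A,f$ as in Theorem 3.6 and all $x_1\in C$, the sequence (1.2) converges strongly to the solution of (2.3).*

(c) *The conclusion of (b) holds in the Euclidean plane $E=C=\mathbb C$ for $f\equiv1$, $x_1=0$ and each operator $Ax=i\xi x$, $\xi\in\mathbb R$.*

*Proof.* Theorem 3.6 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c). For $\xi=0$ we have $q=1$ and $1-x_{n+1}=\prod_{j\le n}(1-\alpha_j)$, so (C2) holds.

For $\xi\ne0$ we have $x_n\to0$ and
$$\alpha_n=(1+i\xi r_n)x_{n+1}-x_n+\alpha_nx_n.\tag{3.12}$$
Let $\{I_k\}$ be admissible. Multiply (3.12) by $e^{i\xi t_{n-1}}$, use $|1+i\xi r-e^{i\xi r}|\le\xi^2r^2$, and telescope. This gives
$$\Big|\sum_{n\in I_k}\alpha_ne^{i\xi t_{n-1}}\Big|\le\Big(2+\sum_{n\in I_k}(\alpha_n+\xi^2r_n^2)\Big)\sup_{n\ge\min I_k}|x_n|\to0 .$$
The steps are bounded on $\bigcup I_k$, so (3.12) also gives $\max_{I_k}\alpha_n\to0$. By the Cauchy–Schwarz inequality, $\sum_{I_k}\alpha_nr_n\to0$. We may therefore replace $t_{n-1}$ by $t_n$, and (NR) follows. □

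**Corollary 3.8.** *Let $E,C,A,f$ be as in Theorem 3.6, and let $\{\alpha_n\}\subset[0,1)$ satisfy (C2). Then (1.2) converges strongly to $q$ in each of the following cases:*

(i) *$\alpha_n\to0$ and $\inf r_n>0$;*

(ii) *$E$ is uniformly convex, and $\{\alpha_n/r_n\}$ tends to zero and has bounded variation.*

*Proof.* In case (i), $\alpha_n/r_n^2\to0$. In case (ii), put $\varepsilon_n=\alpha_n/r_n$. For $\xi\ne0$,
$$\alpha_ne^{i\xi t_n}=\frac{\varepsilon_n}{i\xi}\big(e^{i\xi t_n}-e^{i\xi t_{n-1}}\big)+O(|\xi|\varepsilon_nr_n^2),$$
and summation by parts gives (NR). □

**Example 3.9.** Let $r_n=1/n$ and $\gamma>1$. Let $n_j$ be the first $n$ with $t_n\ge j^\gamma$. Put $\alpha_{n_j}=1/(j+1)$, and $\alpha_n=0$ for all other $n$. Then (C2) holds, $\alpha_n/r_n$ is unbounded, and the gaps between regularization times tend to infinity.

Since $\sum r_n^2<\infty$ and $t_{n_j}-j^\gamma\to0$, condition (NR) says that, for each $\xi\ne0$,
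$$\sum_{j=a}^b\frac{e^{i\xi j^\gamma}}{j+1}\to0\quad\text{as }a\to\infty\text{ with }b/a\text{ bounded}.$$
For integer $\gamma$ this fails at $\xi=2\pi$. For noninteger $\gamma$ it follows by partial summation, because $\{cj^\gamma\}$ is uniformly distributed modulo $1$ for every $c\ne0$ [16, Chapter 1]. Thus these parameters have property (b) of Theorem 3.7 if and only if $\gamma$ is not an integer.

**Remark 3.10.** (1) Corollary 3.8(i) removes weak asymptotic regularity and the convergence of $\{r_n\}$ from [13, Theorem 3.4], in the same spaces. Theorem 3.6 also permits $r_n\to0$.

(2) In the class of spaces considered in [12], Theorem 3.7 shows that the control conditions cannot be weakened further. Within this class it contains the convergence theorems of [1, 24] recalled in the Introduction. The theorem of [1] also applies to spaces such as $L^p[0,1]$, $1<p<\infty$, $p\ne2$, which are not covered here.

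(3) The class includes Hilbert spaces and, for $1<p<\infty$, the spaces $\ell^p$ and the $\ell^p$-sums of smooth finite-dimensional spaces with a common modulus of uniform convexity. Every nonzero complex space in the class contains the test problems of Theorem 3.7(c). So (C2) and (NR) are exact for each such space separately.

(4) We have not determined whether uniform convexity can be omitted from Theorem 3.6(i).
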